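\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{A short proof of a second-order sufficient optimality condition for $C^1$ vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tuyen, Yao, Wen and Xiao on strict local efficiency of order $2$ in $C^1$ vector optimization. Adding a small multiple of one objective or constraint to the Lagrangian reduces the proof to a single application of the mean value theorem. The same device yields a sharper growth estimate.
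\end{abstract}

\section{Introduction and Preliminaries}

Second-order sufficient conditions certify that a stationary point is a local solution. For $C^2$ data their usual proof is brief. A feasible sequence that violates quadratic growth has a critical limiting direction, and Taylor's formula for the Lagrangian gives a contradiction; see \cite{BS}. For $C^1$ data the Hessian may be replaced by the derivative of Demyanov and Pevnyi \cite{DP},
\[
\phi''(x;d):=\lim_{t\downarrow 0}\frac{2}{t^2}\big[\phi(x+td)-\phi(x)-t\langle\nabla\phi(x),d\rangle\big].
\]
We call $\phi$ \emph{second-order directionally differentiable} at $x$ in the direction $d$ when this limit exists in $\R$. The limit is linear in $\phi$. It describes $\phi$ only on a ray, so the difficulty is to control points off that ray.

Locally Lipschitz gradients provide such control, as in the work of Ben-Tal and Zowe \cite{BZ} and of Ginchev and Ivanov \cite{GI}. So do the second-order Hadamard derivatives used by Jim\'enez and Novo \cite{JN03}. For general $C^1$ data an extra hypothesis is needed \cite[Example 4]{GI}. The main theorem of Tuyen, Yao, Wen and Xiao \cite[Theorem 2.1]{TYWX} supplies one, namely a first-order condition on directions orthogonal to the ray. Related conditions appear in \cite{HKT,T} for $C^{1,1}$ problems and in \cite{FL} for $C^1$ problems.

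The proof in \cite{TYWX} expands every objective and every active constraint along a feasible sequence. It then treats three cases, according to how fast the sequence approaches the ray. In this note we prove the same theorem, under the same hypotheses, by an argument in which that rate plays no part. The problem under study is
\begin{equation}\label{VP}\tag{VP}
\text{min}_{\,\R^p_+}\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in\F:=\{x\in X: g_i(x)\leqq 0,\ i\in I\}.
\end{equation}
Here $X\subset\R^n$ is open, and $f_j$, $j\in J:=\{1,\dots,p\}$, and $g_i$, $i\in I:=\{1,\dots,m\}$, are real functions of class $C^1$ on $X$.

Section \ref{sec2} contains the theorem, its proof and a comparison with earlier arguments. Section \ref{sec3}, which is not needed for that proof, gives the sharper estimate. We first fix notation, following \cite{TYWX}.

Write $B(x,\delta)$ for an open Euclidean ball and $d^\bot$ for the orthogonal complement of $d$. For $\bar x\in\F$ and $d\in\R^n$, set
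\begin{align*}
T(\F;\bar x)&:=\{u\in\R^n:\exists\, s_k\to0^+,\ \exists\, u^k\to u \text{ with } \bar x+s_ku^k\in\F\},\\
I(\bar x)&:=\{i\in I:g_i(\bar x)=0\},\\
I(\bar x;d)&:=\{i\in I(\bar x):\langle\nabla g_i(\bar x),d\rangle=0\},\\
J(\bar x;d)&:=\{j\in J:\langle\nabla f_j(\bar x),d\rangle=0\},\\
\CC(f;\bar x)&:=\{u\in\R^n:\langle\nabla f_j(\bar x),u\rangle\leqq0,\ j\in J\},\\
\CC(\bar x;d)&:=\{w\in\R^n:\langle\nabla g_i(\bar x),w\rangle\leqq0,\ i\in I(\bar x;d)\}.
\end{align*}
A maximum over the empty set is $-\infty$. Terms with a zero multiplier are omitted from sums.

\begin{definition}[see \cite{J}]\label{def}
A point $\bar x\in\F$ is a \emph{strict local efficient solution of order $2$} of \eqref{VP} if, for some $\alpha,\delta>0$,
\[
\big(f(x)+\R^p_+\big)\cap B\big(f(\bar x),\alpha\|x-\bar x\|^2\big)=\emptyset\qquad\forall x\in\F\cap B(\bar x,\delta)\setminus\{\bar x\}.
\]
\end{definition}

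If this intersection is nonempty for some $x$, then comparing coordinates gives $f_j(x)-f_j(\bar x)<\alpha\|x-\bar x\|^2$ for every $j\in J$.

\section{Sufficient conditions for strict local efficiency of order $2$}\label{sec2}

We now state and prove the theorem of Tuyen, Yao, Wen and Xiao.

\begin{theorem}[{\cite[Theorem 2.1]{TYWX}}]\label{main}
Let $\bar x\in\F$. Assume that, for every nonzero $d\in T(\F;\bar x)\cap\CC(f;\bar x)$, the functions $f_j$, $j\in J$, and $g_i$, $i\in I(\bar x)$, are second-order directionally differentiable at $\bar x$ in the direction $d$, and that the following hold.
\begin{itemize}
\item[\rm(I)] Some nonzero $(\mu,\lambda)\in\R^p_+\times\R^m_+$ satisfies $\lambda_ig_i(\bar x)=0$ for all $i\in I$, and
\[
\sum_{j\in J}\mu_j\nabla f_j(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)=0,\qquad
\sum_{j\in J}\mu_jf_j''(\bar x;d)+\sum_{i\in I}\lambda_ig_i''(\bar x;d)>0.
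\]
\item[\rm(II)] $\displaystyle\max_{j\in J(\bar x;d)}\langle\nabla f_j(\bar x),w\rangle>0$ for every nonzero $w\in\CC(\bar x;d)\cap d^\bot$.
\end{itemize}
Then $\bar x$ is a strict local efficient solution of order $2$ of \eqref{VP}.
\end{theorem}

\begin{proof}
Translate so that $\bar x=0$ and $f(0)=0$. If the conclusion fails, Definition \ref{def} with $\alpha=\delta=1/k$ gives nonzero feasible points $x^k\to0$ with
\begin{equation}\label{bad}
f_j(x^k)\leqq\|x^k\|^2/k\quad(j\in J),\qquad g_i(x^k)\leqq0\quad(i\in I).
\end{equation}
Along a subsequence, $x^k/\|x^k\|$ tends to a unit vector $d\in T(\F;0)$. Dividing \eqref{bad} by $\|x^k\|$ and passing to the limit shows that $d\in\CC(f;0)$. Let $L:=\sum_j\mu_jf_j+\sum_i\lambda_ig_i$ be the Lagrangian given by (I), so that $L(0)=0$, $\nabla L(0)=0$ and $L''(0;d)>0$. Write $x^k=t_kd+v^k$ with $v^k\in d^\bot$, and note that $t_k/\|x^k\|\to1$.

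If $v^k=0$ for all large $k$, put $h:=0$. Otherwise, pass to a subsequence on which $v^k\neq0$ and $v^k/\|v^k\|$ tends to a unit vector $w\in d^\bot$. Choose $h$ among the objectives and active constraints with
\begin{equation}\label{h}
\langle\nabla h(0),d\rangle=0<\langle\nabla h(0),w\rangle.
\end{equation}
A constraint will do if $w\notin\CC(0;d)$, by the definition of that cone. An objective will do if $w\in\CC(0;d)$, by (II).

Fix $\varepsilon>0$ so small that $\phi:=L+\varepsilon h$ satisfies $\phi''(0;d)>0$. Then
\begin{equation}\label{mono}
\phi(t_kd)\leqq\phi(x^k)\quad\text{for all large }k.
\end{equation}
This is trivial when $v^k=0$. Otherwise, the mean value theorem gives points $\xi^k\to0$ with
\[
\frac{\phi(x^k)-\phi(t_kd)}{\|v^k\|}=\Big\langle\nabla\phi(\xi^k),\frac{v^k}{\|v^k\|}\Big\rangle\longrightarrow\varepsilon\langle\nabla h(0),w\rangle>0.
\]
Since $\phi(0)=\langle\nabla\phi(0),d\rangle=0$ and $t_k/\|x^k\|\to1$, we obtain
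\[
0<\tfrac12\phi''(0;d)=\lim_{k\to\infty}\frac{\phi(t_kd)}{\|x^k\|^2}\leqq\limsup_{k\to\infty}\frac{\phi(x^k)}{\|x^k\|^2}\leqq0,
\]
where the last inequality follows from \eqref{bad} because $\phi$ is a nonnegative combination of the $f_j$ and $g_i$. This is a contradiction.
\end{proof}

\begin{remark}
The choice of $x^k$ and $d$ is classical. The use of the mean value theorem between $x^k$ and the ray, and of a limiting direction $w\perp d$, comes from \cite{TYWX}; see also \cite{HKT} and \cite[Theorem 3.9]{T}. Raising a weight above its multiplier is a familiar idea from exact penalization \cite{HM}. The step that we believe to be new in this setting is to use that idea to obtain \eqref{mono}.

This step replaces the central part of the proof in \cite{TYWX}. With $\bar x=0$ and $d^k:=x^k/\|x^k\|$, that proof derives for each function an inequality involving two small quantities, $\|d^k-d\|$ and $\|x^k\|$. It then takes different limits according to whether their ratio tends to $0$, to a positive number, or to $+\infty$. The same ratio underlies the ordinary and asymptotic second-order tangent sets of \cite{P,JN04}. One can merge the cases by a common normalization, as in Penot's projective tangent set \cite{P}, but the two-scale expansions and the limit of the ratio are then still needed. The proof above needs neither. It examines one scalar function, and uses its second-order behavior only on the ray, directly from the definition.
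\end{remark}

The next example shows that the perturbation $\varepsilon h$ cannot be left out of the argument.

\begin{example}\label{ex}
Let $X=\R^2$, $p=m=1$, $\bar x=0$, and
\[
f(x):=x_1^2+x_2-|x_2|^{3/2},\qquad g(x):=-x_2.
\]
The cone $T(\F;0)\cap\CC(f;0)$ is the $x_1$-axis. For nonzero $d$ on this axis, (II) holds, and (I) holds exactly when $\mu=\lambda>0$. Thus, up to a positive factor, $L(x)=x_1^2-|x_2|^{3/2}$. On the feasible curve $(t,t^{6/5})$, $0<t<1$, which is tangent to $d=(1,0)$, we have $L=t^2-t^{9/5}<0$. So no Lagrangian detects the growth of $f$ along this curve. The proof selects $w=(0,1)$ and $h=f$, and indeed
\[
\phi(x)=(1+\varepsilon)\big(x_1^2-|x_2|^{3/2}\big)+\varepsilon x_2\geqq(1+\varepsilon)x_1^2=\phi(x_1,0)
\]
whenever $0\leqq x_2\leqq\varepsilon^2/(1+\varepsilon)^2$.
\end{example}

\section{Sufficient conditions for linear growth away from a ray}\label{sec3}

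If $h$ is allowed to depend on the point, the same device gives a direct estimate. Conditions (I) and (II) for a single direction control all feasible points of a half-ball, and the growth orthogonal to that direction is linear.

\begin{theorem}\label{growth}
Let $\bar x\in\F$ and $\|d\|=1$. Assume that $f_j$, $j\in J$, and $g_i$, $i\in I(\bar x)$, are second-order directionally differentiable at $\bar x$ in the direction $d$, and that {\rm(I)} and {\rm(II)} hold for this $d$. Then there are $\gamma,\delta>0$ such that
\[
\max_{j\in J}\,[f_j(x)-f_j(\bar x)]\geqq\gamma\,(t^2+\|v\|)
\]
whenever $x=\bar x+td+v\in\F\cap B(\bar x,\delta)$ with $t\geqq0$ and $v\in d^\bot$.
\end{theorem}

\begin{proof}
Again let $\bar x=0$ and $f(0)=0$, and let $L$ be the Lagrangian from (I). Let $\mathcal H$ consist of the zero function, the $f_j$ with $j\in J(0;d)$, and the $g_i$ with $i\in I(0;d)$. As in \eqref{h}, the continuous function $w\mapsto\max_{h\in\mathcal H}\langle\nabla h(0),w\rangle$ is positive on the unit sphere of $d^\bot$. By compactness and homogeneity, there is $c>0$ with
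\[
\max_{h\in\mathcal H}\langle\nabla h(0),v\rangle\geqq c\|v\|\qquad\forall v\in d^\bot.
\]
Since $\mathcal H$ is finite, we can choose $\varepsilon>0$ and then $\beta\in(0,\varepsilon c/2)$ so that each $\phi_h:=L+\varepsilon h$ satisfies $\phi_h''(0;d)>2\beta$. Next choose $\delta>0$ so that $B(0,\delta)\subset X$ and, for all $h\in\mathcal H$,
\[
\phi_h(td)\geqq\beta t^2\quad(0\leqq t<\delta),\qquad
\|\nabla\phi_h(y)-\varepsilon\nabla h(0)\|\leqq\beta\quad(\|y\|<\delta).
\]

Let $x=td+v$ be as in the statement. We may assume $x\neq0$. Pick $h\in\mathcal H$ with $\langle\nabla h(0),v\rangle\geqq c\|v\|$. The segment from $td$ to $x$ lies in $B(0,\delta)$, so the mean value theorem gives
\[
\phi_h(x)\geqq\phi_h(td)+(\varepsilon c-\beta)\|v\|\geqq\beta(t^2+\|v\|)>0.
\]
Since $x$ is feasible, we also have $\phi_h(x)\leqq M\max\{0,f_1(x),\dots,f_p(x)\}$, where $M:=\varepsilon+\sum_j\mu_j$. The assertion follows with $\gamma:=\beta/M$.
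\end{proof}

\begin{remark}
Neither exponent in Theorem \ref{growth} can be lowered. In Example \ref{ex} one has $f(t,0)=t^2$ and $f(0,s)\leqq s$ for $t,s\geqq0$.
\end{remark}

\end{document}
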